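\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,hyperref}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\V}{\mathbb{V}_h}
\newcommand{\Pol}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Sharp GMRES Rates for the Boltzmann Transport Equation]{Sharp Convergence Rates of Sweep-Preconditioned GMRES for the Linear Boltzmann Transport Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article we determine the worst-case convergence rate of GMRES, preconditioned by a transport sweep, for upwind discontinuous Galerkin discretisations of the linear Boltzmann equation. The angular mesh is assumed to be centrally symmetric, and residuals are measured in a norm weighted by the (positive) total cross-section. For mono-energetic problems with a positive-semidefinite kernel and scattering ratio $c<1$, the worst-case convergence factor is exactly $(1-\nu)/(1+\nu)$, where $\nu=\sqrt{(1-c)(1-g)}$ and $g$ is the scattering ratio of the odd angular moments. More generally, let $g<1$ and let the scattering operator lie within distance $\eta$ of a symmetric contraction whose odd part is at most $g$. If source iteration meets a tolerance $\varepsilon$ from step $N$ onwards, we prove that GMRES meets the tolerance $2\varepsilon$ within $C(1-g)^{-1/2}\bigl(\sqrt{N\log(1/\varepsilon)}+N\sqrt{\eta}\bigr)$ steps. No absorption is needed. The constant $C$ is absolute, and so is independent of the meshes, polynomial degrees and material contrast. Both terms are necessary in the worst case; in particular, down-scattering in energy can remove the acceleration. We also bound $\eta$ for high-order energy discretisations, including low-energy Compton scattering.
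\end{abstract}

\maketitle

\section{Introduction}

Deterministic calculations in radiotherapy, reactor physics and atmospheric science rest on the linear Boltzmann transport equation. Its discretisations are too large for direct solvers, but their streaming part can be inverted cheaply by a \emph{sweep}. Alternating sweeps with evaluations of the scattering term gives source iteration, which is slow in optically thick media whose scattering ratio $c$ is close to one \cite{AL}. A standard remedy is to use the sweep as a preconditioner for GMRES \cite{SS,PH,WWM}.

Houston, Hubbard and Radley \cite{HHR} studied both solvers for the space-angle-energy discontinuous Galerkin finite element method (DGFEM) of \cite{HHRSW}. They proved a discretisation-independent contraction estimate for source iteration, and observed that GMRES is much faster, particularly for low-energy photons. They did not prove convergence of GMRES. Their discussion encloses the spectrum in a disc. For positive-semidefinite scattering this leads to the factor $c/(2-c)$, with an eigenvector condition number as prefactor. Even without that prefactor, such a bound predicts a saving of only about one half as $c\to1$.

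For \emph{isotropic} mono-energetic scattering, the problem reduces to a self-adjoint equation for the scalar flux, so the conjugate gradient estimate gives $O((1-c)^{-1/2})$ iterations per digit; see \cite{FM}, and \cite{CEMP} for the self-adjointness in the DGFEM setting. Diffusion synthetic acceleration is analysed for isotropic scattering in \cite{CEMP,Sch}. Anisotropic scattering produces complex eigenvalues, and this reduction is lost. The schemes for anisotropic scattering in \cite{DPS,BS} have the guaranteed factor $c$, and \cite{BRBS} explains the insensitivity of Krylov methods to resolution through eigenvalue clustering. We are not aware of a previous sharp estimate of GMRES for anisotropic or energy-dependent scattering.

In this article we give such estimates, for centrally symmetric angular meshes and in a cross-section-weighted residual norm. Besides $c$, two parameters enter. The first, $g$, bounds the scattering operator on functions which are odd in angle. The second, $\eta$, measures its departure from a symmetric contraction, and vanishes for mono-energetic problems.
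\begin{enumerate}
\item For mono-energetic positive-semidefinite kernels and $0<c<1$, the worst-case relative residual after $n$ steps lies between $\rho^n$ and $C\rho^n$, where
\begin{equation}\label{eq:rho}
\rho=\frac{1-\nu}{1+\nu},\qquad \nu=\sqrt{(1-c)(1-g)}
\end{equation}
(Theorems \ref{thm:mono} and \ref{thm:sharp}). This is the conjugate gradient factor when $g=0$, and the factor $c/(2-c)$ when $g=c$.
\item Let $g<1$, and suppose that the source iteration residuals for a given right-hand side stay below a relative tolerance $\varepsilon$ from step $N$ onwards. Then GMRES reaches $2\varepsilon$ within
\[
\frac{C}{\sqrt{1-g}}\Bigl(\sqrt{N\log(1/\varepsilon)}+N\sqrt\eta\Bigr)
\]
steps (Theorem \ref{thm:poly}). This requires neither absorption, nor positive-semidefiniteness, nor the coercivity hypothesis of \cite{HHR}.
\item In the worst case, neither term can be improved (Theorem \ref{thm:sharp}). For $\eta\ge1-g$, there are down-scattering problems on which GMRES needs of the order of $(1-c)^{-1}$ steps per digit, which is the order guaranteed for source iteration.
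\end{enumerate}
The constants in these results are absolute. No regularity of the spatial mesh or smoothness of the coefficients is assumed.

The analysis rests on reciprocity: reversing the direction of flight transposes the upwind streaming operator. The location of the spectrum of operators with this block structure is well studied \cite{Tre,BSi}, but the spectrum alone does not control GMRES. We rescale the even and odd components by complex factors depending on the spectral parameter, so that the resolvent acquires a positive real part. Residual polynomials are then bounded in the spirit of Beckermann's estimate for Faber polynomials \cite{Bec}. The passage from $N$ to $\sqrt N$ has scalar antecedents in the approximation of monomials on an interval \cite{NR} and on cusped regions \cite{CMP}.

The article is organised as follows. Sections \ref{sec:model} and \ref{sec:disc} describe the problem and its discretisation. Section \ref{sec:analysis} proves the upper and lower bounds. Section \ref{sec:param} examines the roles of optical thickness and energy range. Section \ref{sec:impl} relates the results to the implementation in \cite{HHR}, and Section \ref{sec:concl} draws conclusions.

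\section{Model Problem}\label{sec:model}

Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded polytopic domain, $\Sp$ the unit sphere, $\Y$ a bounded energy interval, and $\mathcal D=\Omega\times\Sp\times\Y$. We consider
\begin{equation}\label{eq:lbte}
\bmu\cdot\nabla_\x u+\sigma u=\int_\Y\int_\Sp\theta(\x,\bmu'\cdot\bmu,E'\to E)\,u(\x,\bmu',E')\dd\bmu'\dd E'+f\quad\text{in }\mathcal D,
\end{equation}
with prescribed inflow data. The kernel $\theta$ is non-negative. It may be a measure in the outgoing energy, as it is for Compton scattering. The total cross-section is $\sigma=\alpha+\beta$, where $\alpha(\x,E)\ge0$ and
\[
\beta(\x,E)=\int_\Sp\theta^0(\x,\bmu\cdot\bmu',E)\dd\bmu',\qquad
\theta^0(\x,t,E)=\int\theta(\x,t,E\to E')\dd E'.
\]
The last integral includes any outgoing energies outside $\Y$. We assume that $\sigma$ is bounded and positive almost everywhere.

In the mono-energetic case, let $\theta_\ell(\x)$ be the eigenvalue of the scattering integral on spherical harmonics of degree $\ell$. Thus $|\theta_\ell|\le\theta_0=\beta$. We set
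\begin{equation}\label{eq:cg}
c=\sup_\x\frac{\beta(\x)}{\sigma(\x)},\qquad g=\sup_\x\,\sup_{\ell\text{ odd}}\frac{\max\{\theta_\ell(\x),0\}}{\sigma(\x)}\le c.
\end{equation}
The kernel is positive-semidefinite, or satisfies \emph{Mercer's condition}, if every $\theta_\ell\ge0$. For example, the Henyey--Greenstein kernel with mean cosine $\bar\mu\ge0$ has $\theta_\ell=\beta\bar\mu^\ell$ and $g=c\bar\mu$.

\section{Discretisation}\label{sec:disc}

We use the DGFEM of \cite{HHRSW,HHR}. The space $\V$ is the tensor product of discontinuous piecewise polynomials of degree $p$ on a polytopic mesh $\{\kappa\}$ of $\Omega$, degree $q$ on a cube-sphere mesh of $\Sp$, and degree $r$ on a partition of $\Y$ into groups. \emph{Throughout, the angular mesh is invariant under $\bmu\mapsto-\bmu$.} A within-group problem is obtained by taking $\Y$ to be a single group.

Write $v^+$ and $v^-$ for the interior and exterior traces on $\partial\kappa$, with $v^-=0$ on $\partial\Omega$, and put $\lfloor v\rfloor=v^+-v^-$. Define
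\begin{align*}
a_0(u,v)&=\int_\Y\int_\Sp\sum_\kappa\Bigl(\int_\kappa(\bmu\cdot\nabla_\x u)v\dd\x+\int_{\partial_-\kappa}|\bmu\cdot\n|\lfloor u\rfloor v^+\dd s\Bigr)\dd\bmu\dd E,\\
s(u,v)&=\int_{\mathcal D}u(\x,\bmu,E)\int_\Y\int_\Sp\theta(\x,\bmu\cdot\bmu',E\to E')\,v(\x,\bmu',E')\dd\bmu'\dd E'\dd\x\dd\bmu\dd E,
\end{align*}
where $\partial_-\kappa$ and $\partial_+\kappa$ denote the inflow and outflow parts of $\partial\kappa$. We equip $\V$ with the inner product $\langle u,v\rangle=\int_{\mathcal D}\sigma uv$ and its norm $\|\cdot\|$, complexifying when necessary. Set
\[
\langle Tu,v\rangle=a_0(u,v),\qquad\langle Su,v\rangle=s(u,v),\qquad A=I+T.
\]
The scheme reads $(A-S)u_h=F$, where $F\in\V$ represents the source and inflow data.

The reflection $(Jv)(\x,\bmu,E)=v(\x,-\bmu,E)$ splits $\V$ orthogonally into even and odd functions, indicated by the subscripts $+$ and $-$. For an operator $X$ we write $\re X=(X+X^*)/2$.

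\begin{lemma}\label{lem:block}
With respect to this splitting,
\begin{equation}\label{eq:block}
T=\begin{pmatrix}T_+&-B^*\\B&T_-\end{pmatrix},\qquad S=\begin{pmatrix}S_+&0\\0&S_-\end{pmatrix},\qquad T_\pm=T_\pm^*\ge0.
\end{equation}
In particular, $\|A^{-1}\|\le1$.
\end{lemma}

\begin{proof}
After integration by parts, the sum over elements in $a_0(u,v)$ becomes
\[
\sum_\kappa\Bigl(-\int_\kappa u\,\bmu\cdot\nabla_\x v\dd\x+\int_{\partial_+\kappa}|\bmu\cdot\n|\,u^+\lfloor v\rfloor\dd s\Bigr).
\]
Replacing $\bmu$ by $-\bmu$ shows that $a_0(u,v)=a_0(Jv,Ju)$, that is, $T^*=JTJ$. Averaging the two expressions for $a_0$ gives
\begin{equation}\label{eq:jump}
a_0(v,v)=\frac12\int_\Y\int_\Sp\sum_{\text{faces }e}\int_e|\bmu\cdot\n|\lfloor v\rfloor^2\dd s\dd\bmu\dd E\ge0.
\end{equation}
These two facts give the form of $T$. Finally, $S$ commutes with $J$ because $\theta$ depends on the directions only through $\bmu\cdot\bmu'$.
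\end{proof}

In the mono-energetic case, $S$ is the compression to $\V$ of the operator which multiplies harmonics of degree $\ell$ by $\theta_\ell/\sigma$. Hence $S=S^*$, $\|S\|\le c$ and $S_-\le g$. Under Mercer's condition we have
\begin{equation}\label{eq:mercer}
S=S^*,\qquad0\le S_+\le c,\qquad0\le S_-\le g.
\end{equation}

\section{Analysis of Preconditioned GMRES}\label{sec:analysis}

Let $K=SA^{-1}$, and let $r_0=F-(A-S)u_h^{(0)}$ be the initial residual. Source iteration, $Au_h^{(k+1)}=Su_h^{(k)}+F$, has the residuals $K^kr_0$. GMRES with right preconditioner $A$ has residuals $r_n$ satisfying
\begin{equation}\label{eq:gmres}
\|r_n\|=\min\{\|Q(K)r_0\|:Q\in\Pol_n,\ Q(1)=1\}.
\end{equation}
Both methods use one sweep and one application of $S$ per step. Unless stated otherwise, $C$ denotes a positive absolute constant, whose value may change between occurrences.

\subsection{Residual polynomials}

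For $\psi(\zeta)=\sum_j\psi_j\zeta^j$, write $[\zeta^n]\psi=\psi_n$ and $|\psi|_1=\sum_j|\psi_j|$.

\begin{lemma}\label{lem:filter}
Let $T$ and $S$ have the form \eqref{eq:block}. Let $z,m,\chi$ be analytic in the unit disc, with $z(0)=0$ and $\frac12\le m(0)\le1$. Suppose that, throughout the disc,
\begin{equation}\label{eq:pos}
\re m>0,\qquad\re\bigl(m^{-1}(I-zS_+)\bigr)>0,\qquad\re\bigl(m(I-zS_-)\bigr)>0.
\end{equation}
Then
\begin{equation}\label{eq:Pn}
P_n(\lambda)=[\zeta^n]\,\frac{\chi(\zeta)}{1-z(\zeta)\lambda}
\end{equation}
is a polynomial of degree at most $n$, and
\[
\|P_n(K)\|\le|\chi|_1+4\bigl(\|S_+\|\,|\chi z/m|_1+2\|S\|\,|\chi z|_1+\|S_-\|\,|\chi zm|_1\bigr).
\]
\end{lemma}

\begin{proof}
The degree bound follows from $z(0)=0$. With $D=\operatorname{diag}(m^{-1/2},m^{1/2})$,
\[
D(A-zS)D=\begin{pmatrix}m^{-1}(I-zS_++T_+)&-B^*\\B&m(I-zS_-+T_-)\end{pmatrix}.
\]
The off-diagonal blocks cancel in the real part, which is therefore positive definite by \eqref{eq:pos}. The inverse $R(\zeta)=\sum_jR_j\zeta^j$ is thus analytic in the disc, with $\re R>0$. Also $R_0=D(0)^{-1}A^{-1}D(0)^{-1}$ has norm at most $2$. For $j\ge1$ and $0<t<1$,
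\[
t^jR_j=\frac1\pi\int_0^{2\pi}e^{-ij\phi}\re R(te^{i\phi})\dd\phi.
\]
Since $\re R$ is positive and has mean $\re R_0$, the Cauchy--Schwarz inequality gives
\[
t^j|\langle R_ju,v\rangle|\le2\langle(\re R_0)u,u\rangle^{1/2}\langle(\re R_0)v,v\rangle^{1/2}.
\]
Hence $\|R_j\|\le4$ for all $j$. Finally,
\[
\chi(I-zK)^{-1}=\chi I+\chi zS(A-zS)^{-1}
=\chi I+\chi zS\begin{pmatrix}m^{-1}R_{++}&R_{+-}\\R_{-+}&mR_{--}\end{pmatrix}.
\]
Taking the coefficient of $\zeta^n$ proves the estimate.
\end{proof}

To bound the coefficient sums, we use a level-counting argument of the type in \cite{LT}.

\begin{lemma}\label{lem:wiener}
Let $\psi$ be analytic in the unit disc, real on $(-1,1)$, and bounded by $M$. Suppose that $\psi^2+a\psi+b=0$ for rational functions $a,b$ of degree at most $k$. Then $|\psi|_1\le C_kM$, where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
On the circle $|\zeta|=t<1$ we have $\overline{\psi(\zeta)}=\psi(t^2/\zeta)$. Let $\psi^{(1)},\psi^{(2)}$ be the roots of the quadratic, and form
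\[
\Phi_\pm(y,\zeta)=\prod_{i,j=1}^2\bigl(y-\psi^{(i)}(\zeta)\mp\psi^{(j)}(t^2/\zeta)\bigr).
\]
These are monic quartics in $y$. By symmetry in the roots, their coefficients are rational in $\zeta$, of degree bounded in terms of $k$. For each sign, $\Phi_\pm(y,\cdot)$ vanishes identically for at most four $y$. Therefore $\re\psi$ and $\im\psi$ take almost every value at most $C_k$ times on the circle, and their total variations are at most $2C_kM$. This bounds the Hardy space norm $\|\psi'\|_{H^1}$ by a multiple of $M$. Hardy's inequality $\sum_{j\ge1}|\psi_j|\le\pi\|\psi'\|_{H^1}$, see \cite{Dur}, completes the proof.
\end{proof}

\subsection{Mono-energetic problems}

\begin{theorem}\label{thm:mono}
Assume \eqref{eq:mercer} with $0\le g\le c<1$, and define $\rho$ by \eqref{eq:rho}. Then, for all $n\ge1$,
\begin{equation}\label{eq:monobound}
\frac{\|r_n\|}{\|r_0\|}\le\min_{Q\in\Pol_n,\ Q(1)=1}\|Q(K)\|\le C\rho^n.
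\end{equation}
\end{theorem}

\begin{proof}
Increasing $c$ and $g$ preserves \eqref{eq:mercer}, so by continuity of $\rho$ we may assume $0<g<c$. The variable $w=(1-\zeta)/(1+\zeta)$ ranges over the right half-plane. Put $\Delta_0=c-g$ and
\begin{equation}\label{eq:map}
\Delta=\sqrt{\Delta_0^2+4cgw^2},\qquad z=\frac{2(1-w^2)}{c+g+\Delta},\qquad m=\frac{2cw}{\Delta+\Delta_0}.
\end{equation}
Neither $\Delta^2$ nor $(\Delta/w)^2$ takes values in $(-\infty,0]$. With the principal root we therefore have $\re\Delta>0$ and $\re(\Delta/w)>0$, and hence $\re m>0$. Moreover, $z(0)=0$, $m(0)=1$, and
\[
1-cz=\frac{\Delta-\Delta_0}{2g}=wm,\qquad1-gz=\frac{\Delta+\Delta_0}{2c}=\frac wm.
\]
It follows that
\begin{align*}
m^{-1}(I-zS_+)&=m^{-1}(I-S_+/c)+wS_+/c,\\
m(I-zS_-)&=m(I-S_-/g)+wS_-/g.
\end{align*}
By \eqref{eq:mercer}, both operators have positive real part, so \eqref{eq:pos} holds.

Choose
\[
\chi=\frac{1-z}{1-\zeta/\rho}\,\omega,\qquad\omega(\zeta)=\Bigl(\frac{1+\zeta}2\Bigr)^4\frac{1-\zeta}{1-\rho\zeta}.
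\]
The number $\Delta_*=c+g-2cg$ satisfies $\Delta_*\ge\Delta_0$ and $\Delta_*^2=\Delta_0^2+4cg\nu^2$. Direct calculation gives
\[
1-z=\frac{2(w^2-\nu^2)}{\Delta+\Delta_*},\qquad1-\frac\zeta\rho=\frac{2(w-\nu)}{(1-\nu)(1+w)},\qquad\omega=\frac{(1+\nu)w}{(w+\nu)(1+w)^4}.
\]
Consequently
\[
\chi=\frac{(1-\nu^2)\,w}{(1+w)^3(\Delta+\Delta_*)},
\]
which is analytic in the disc. We have $1-\nu^2\le c+g\le\min\{2c,|c+g+\Delta|\}$, as well as $|\Delta+\Delta_*|\ge|\Delta+\Delta_0|$ and $|1-w|\le|1+w|$. Hence
\[
|\chi|\le\frac{|m|}{|1+w|^3},\qquad c|\chi z|\le\frac{|m|}{|1+w|}.
\]
Furthermore,
\[
|m|^2=\frac cg\,\frac{|\Delta-\Delta_0|}{|\Delta+\Delta_0|}\le\frac cg,\qquad|m|\le\frac{2c|w|}{c-g}.
\]
The first bound, if $g\ge c/2$, or the second, if $g<c/2$, yields $|m|\le4|1+w|$. Thus the functions $\chi$, $c\chi z/m$, $c\chi z$ and $g\chi zm$ are bounded by $4$. Each has the form $a+b\Delta$, where $a$, $b$ and $\Delta^2$ are rational in $\zeta$ with absolutely bounded degrees. Lemmas \ref{lem:filter} and \ref{lem:wiener} give $\|P_n(K)\|\le C$.

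It remains to normalise. By \eqref{eq:Pn}, $P_n(1)=\rho^{-n}\sum_{j\le n}\omega_j\rho^j$. At $\zeta=\rho$, the partial sums of the series for $(1-\zeta)/(1-\rho\zeta)$ decrease to $1/(1+\rho)\ge1/2$. The other factor of $\omega$ has non-negative coefficients and constant term $1/16$. Hence $P_n(1)\ge\rho^{-n}/32$, and $Q=P_n/P_n(1)$ proves \eqref{eq:monobound}.
\end{proof}

\begin{remark}
For $c=0.99$ and $g=0.5$, the factors $c$, $c/(2-c)$ and $\rho$ correspond to about $229$, $115$ and $16$ iterations per decimal digit, respectively.
\end{remark}

\subsection{General kernels and poly-energetic problems}

Energy loss makes $S$ nonsymmetric. Given $0\le g<1$ and $\eta\ge0$, we consider the following hypothesis: there is a self-adjoint operator $S^0$, commuting with $J$, such that
\begin{equation}\label{eq:H}
\|S^0\|\le1,\qquad S^0_-\le g,\qquad\|S-S^0\|\le\eta.
\end{equation}
Every mono-energetic problem with $g<1$ in \eqref{eq:cg} satisfies \eqref{eq:H} with $\eta=0$, whether or not Mercer's condition holds. This includes within-group problems with $r=0$, which are mono-energetic problems with group-averaged data. Higher degrees are treated in Section \ref{sec:energy}.

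We first construct a polynomial which is small on $K$, but equals one at a point slightly to the right of $1$.

\begin{lemma}\label{lem:robust}
Assume \eqref{eq:H} and set $b=(1-g)/16$. Let $0<\delta\le b$ and $\eta\le\delta/4$. There exist $z_*\ge1/2$ with $2\delta\le1-z_*\le12\delta$, and a real polynomial $P$ of degree at most $C(b\delta)^{-1/2}$, such that
\[
P(1/z_*)=1,\qquad\|P(K)\|\le\tfrac1{100},\qquad|P(1)|\le\tfrac1{100}.
\]
\end{lemma}

\begin{proof}
Put $\tau=\sqrt{b\delta}$, so that $\delta\le\tau\le b\le1/16$. Let $w_0\in(1,2)$ solve $w_0^2=w_0+b$. In place of \eqref{eq:map}, take
\[
w=\tau+(w_0-\tau)\frac{1-\zeta}{1+\zeta},\qquad m=\frac w{w+b},\qquad y=wm=w-bm,\qquad z=\frac{1-y}{1+2y}.
\]
Then $\re w>\tau$, $z(0)=0$ and $m(0)=1/w_0$.

We verify \eqref{eq:pos}. Write $m=|m|e^{i\phi}$. From $\re(1/m)>1$ and $|m|\ge|w|/(|w|+b)$ we obtain
\begin{equation}\label{eq:m}
1\ge\cos\phi\ge|m|\ge\frac\tau{2b}.
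\end{equation}
We also have $\re y\ge-b$ and
\[
|y||\sin\phi|=|w||\im m|\le b|m|^2\le b\cos\phi.
\]
Since $z=-\frac12+\frac32(1+2y)^{-1}$ and $\re(1+2y)\ge1-2b\ge7/8$, it follows that
\[
\re z\ge-\tfrac12,\qquad|z|\le1+4b,\qquad|\im z||\sin\phi|\le4|y||\sin\phi|\le4b\cos\phi.
\]
For $x\in[-1,g]$ we have $1-x\re z\ge\min\{\frac12,12b\}\ge8b$. Therefore
\begin{equation}\label{eq:odd}
\re\bigl(e^{\pm i\phi}(1-zx)\bigr)\ge4b\cos\phi\ge2\tau\ge2\delta,\qquad-1\le x\le g.
\end{equation}
At $x=1$ we use $\re m\ge|m|^2$ and $|1+2y|^2\le3(1+2|y|^2)$ to find
\[
\re\frac{1-z}m=\re\frac{3w}{1+2y}=\frac{3(\re w+2|w|^2\re m)}{|1+2y|^2}\ge\frac{\tau+2|y|^2}{1+2|y|^2}\ge\tau.
\]
By \eqref{eq:m}, $\re(e^{-i\phi}(1-z))\ge\delta/2$. Interpolating linearly between $x=-1$ and $x=1$ for the even part, and using \eqref{eq:odd} for the odd part, the spectral theorem gives
\[
\re\bigl(e^{\mp i\phi}(I-zS^0_\pm)\bigr)\ge\delta/2.
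\]
As $|z|\eta\le5\delta/16$, condition \eqref{eq:pos} holds for $S$.

Let a star denote evaluation at $w=2\tau$. Then $\zeta_*=1-2\tau/w_0\in[7/8,1-\tau]$ and $y_*=4\tau^2/(2\tau+b)\in[4\delta/3,4\delta]$. The stated bounds on $z_*$ follow from $1-z_*=3y_*/(1+2y_*)$. Choose $\chi=(1-z/z_*)/(1-\zeta/\zeta_*)$. We have
\begin{gather*}
z_*-z=\frac{3(y-y_*)}{(1+2y)(1+2y_*)},\qquad\frac{y-y_*}{w-2\tau}=m+m_*-mm_*,\\
\zeta_*-\zeta=\frac{2(w_0-\tau)(w-2\tau)}{w_0(w_0+w-2\tau)}.
\end{gather*}
Since $m_*\le4|m|$ by \eqref{eq:m}, and $1+|w|\le C|1+2y|$, the function $\chi$ is analytic and $|\chi|\le C|m|$. Thus $\chi$, $\chi z/m$, $\chi z$ and $\chi zm$ are rational functions whose degrees and suprema are absolutely bounded. Lemmas \ref{lem:filter} and \ref{lem:wiener} give $\|P_n(K)\|\le C$.

The polynomial $P_n$ depends only on $b$, $\delta$ and $n$. Applying the same argument to the one-dimensional system $J=1$, $T=0$, $S=1$ gives $|P_n(1)|\le C$. Finally, $P_n(1/z_*)=\zeta_*^{-n}$. We take $P=\zeta_*^nP_n$, with $n$ a sufficiently large absolute multiple of $\lceil1/\tau\rceil$.
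\end{proof}

\begin{theorem}\label{thm:poly}
Assume \eqref{eq:H}. Let $0<\varepsilon\le1/2$ and $N\ge1$, and suppose that the source iteration residuals satisfy
\begin{equation}\label{eq:N}
\|K^kr_0\|\le\varepsilon\|r_0\|\qquad\text{for all }k\ge N.
\end{equation}
Then the GMRES residuals satisfy $\|r_n\|\le2\varepsilon\|r_0\|$ whenever
\begin{equation}\label{eq:count}
n\ge\frac C{\sqrt{1-g}}\Bigl(\sqrt{N\log(1/\varepsilon)}+N\sqrt\eta\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Normalise $\|r_0\|=1$, and set
\[
b=\frac{1-g}{16},\qquad j=\bigl\lceil400(\log(1/\varepsilon)+N\eta)\bigr\rceil,\qquad\delta=\frac j{100N}.
\]
Then $\eta\le\delta/4$. It suffices to find a suitable polynomial in \eqref{eq:gmres} of degree at most $C\sqrt{jN/b}$. If $\delta>b$, then $N\le\sqrt{jN/b}$ and $\lambda^N$ will do. Otherwise, take $z_*$ and $P$ from Lemma \ref{lem:robust}.

We first use a rational function which averages the source iterates. Write
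\[
G(\lambda)=\Bigl(\frac{1-z_*}{1-z_*\lambda}\Bigr)^j=\sum_{k\ge0}a_k\lambda^k,\qquad a_k\ge0,\qquad\sum_ka_k=1.
\]
The series converges at $K$, because $z_*\|K\|\le z_*(1+\eta)<1$. Moreover,
\[
\sum_{k<N}a_k\le z_*^{-N}G(z_*)=z_*^{-N}(1+z_*)^{-j}\le e^{24\delta N}(2/3)^j.
\]
Splitting the series at $k=N$ and using \eqref{eq:N}, we obtain
\begin{equation}\label{eq:average}
\|G(K)r_0\|\le\varepsilon+e^{N\eta+24\delta N}(2/3)^j\le\varepsilon+e^{j/4}(2/3)^j\le\varepsilon+e^{-j/7}\le\tfrac32\varepsilon.
\end{equation}

Next we cancel the pole of $G$ by means of the standard binomial-tail polynomial
\[
U(x)=\sum_{i=0}^{j-1}\binom{2j-1}ix^i(1-x)^{2j-1-i}.
\]
It is divisible by $(1-x)^j$, and $1-U$ is the same sum over $j\le i\le2j-1$. Hence $\|X\|\le1/100$ implies
\[
\|I-U(X)\|\le4^j(0.01)^j(1.01)^j\le\tfrac1{20}.
\]
Since $1-z_*\lambda$ divides $1-P(\lambda)$, the function $Q(\lambda)=G(\lambda)U(P(\lambda))$ is a polynomial. Its degree is at most $2j\deg P\le C\sqrt{jN/b}$. We have $Q(1)=U(P(1))\ge19/20$, while \eqref{eq:average} gives $\|Q(K)r_0\|\le\frac{21}{20}\cdot\frac32\varepsilon$. Using $Q/Q(1)$ in \eqref{eq:gmres} proves the theorem.
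\end{proof}

\begin{remark}
If $\|S\|\le1$, then \eqref{eq:N} need only be checked at $k=N$. The number $N$ refers to the actual problem and right-hand side. Any benefit that source iteration obtains from leakage or from out-of-group scattering is therefore reflected in \eqref{eq:count}.
\end{remark}

\subsection{Sharpness}

We now prove lower bounds using DGFEM discretisations of \eqref{eq:lbte} itself. Let $0\le g\le c<1$ with $c>0$. With $\Delta$ as in \eqref{eq:map}, define
\[
\lambda(w)=\frac{c+g+\Delta}{2(1-w^2)},\qquad\text{so that}\qquad(\lambda-c)(\lambda-g)=w^2\lambda^2.
\]
Apart from a simple pole at $w=1$, this function is analytic in $\re w>0$ and continuous up to the boundary. It satisfies $\lambda(0)=c$, $\lambda(\nu)=1$ and $\lambda(\infty)=0$. For $0\le\eta\le1$, put
\begin{gather*}
\Sigma_\eta=\bigl\{\lambda(i\xi)(1-\eta+\eta e^{i\phi}):\xi\in\mathbb{R}\cup\{\infty\},\ \phi\in\mathbb{R}\bigr\},\\
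\mathcal E_n(\eta)=\min_{Q\in\Pol_n,\ Q(1)=1}\ \max_{\Sigma_\eta}|Q|.
\end{gather*}
The next lemma adapts the duality argument used for normal matrices in \cite{GG}.

\begin{lemma}\label{lem:lower}
For every $n$ and $\vartheta<\mathcal E_n(\eta)$, there is a DGFEM problem on a cube, with $\sigma=1$, a spatially constant non-negative kernel without up-scattering, and real data, for which \eqref{eq:H} holds, $\|S\|\le c$, $r_0\ne0$ and $\|r_n\|\ge\vartheta\|r_0\|$. If $\eta=0$, the problem may be taken mono-energetic with a Mercer kernel, and \eqref{eq:mercer} holds.
\end{lemma}

\begin{proof}
Let $Q^*$ attain $\mathcal E_n(\eta)$. By the characterisation of best uniform approximation \cite{RS}, there are finitely many points $\lambda_i\in\Sigma_\eta$ with $|Q^*(\lambda_i)|=\mathcal E_n(\eta)$, and positive weights $a_i$ of sum one, such that $\sum_ia_i\overline{Q^*(\lambda_i)}Q(\lambda_i)=0$ whenever $Q\in\Pol_n$ and $Q(1)=0$. Therefore
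\[
|Q|_*:=\Bigl(\sum_ia_i|Q(\lambda_i)|^2\Bigr)^{1/2}\ge\mathcal E_n(\eta)\qquad\text{if }Q(1)=1.
\]
Add $n+1$ distinct points with small weights, and then move the points slightly. We may thus assume that $|\cdot|_*$ is a norm on $\Pol_n$, that each $\lambda_i$ corresponds to a finite $\xi$, and that $\min_{Q(1)=1}|Q|_*>\vartheta$.

Take $p=1$, $q=r=0$, a periodic simplicial spatial mesh, and $N_\Y$ groups of unit width, numbered by decreasing energy. Let $b_k(t)$ be the multiple of $(1+t)^k$ for which $\int_\Sp b_k(\bmu\cdot\bmu')\dd\bmu'=1$. With $\delta_E$ denoting a unit point mass, set
\[
\theta(t,E\to\cdot\,)=\Bigl(\frac{c+g}2b_k(t)+\frac{c-g}2b_k(-t)\Bigr)\bigl((1-\eta)\delta_E+\eta\,\delta_{E-1}\bigr),\qquad\alpha=1-c.
\]
By the Schur product theorem, $b_k$ is a Mercer kernel, with eigenvalues $b_{k,\ell}\in[0,1]$. The angular factor of $\theta$ has eigenvalues $cb_{k,\ell}$ for even $\ell$ and $gb_{k,\ell}$ for odd $\ell$. The shift between groups is a contraction. Taking $S^0$ to be the elastic part gives all the stated properties of $S$. Since $b_k$ is an approximate identity, the angular factor converges strongly to $\operatorname{diag}(c,g)$ as $k\to\infty$.

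We construct an approximate eigenvector for each point $\lambda_i=\lambda(i\xi)(1-\eta+\eta e^{i\phi})$. The matrix
\[
\begin{pmatrix}c&0\\0&g\end{pmatrix}-\lambda(i\xi)\begin{pmatrix}1&i\xi\\i\xi&1\end{pmatrix}
\]
is singular; let $(e_+,e_-)$ be a null vector. Let $\psi$ be the indicator of two opposite angular elements touching $\pm(1,0,\dots,0)$, and let $0\ne\varphi\in C_c^\infty(\mathbb{R}^d)$. In group $l$, define
\[
u_i=\varphi(\x/R)\,e^{i\xi x_1}\,(e_++e_-\operatorname{sign}\mu_1)\,\psi(\bmu)\,e^{-il\phi}.
\]
As $R\to\infty$ and the angular mesh is refined, $\bmu\cdot\nabla_\x u_i-i\xi(\operatorname{sign}\mu_1)u_i$ is $o(\|u_i\|)$. The group shift multiplies $u_i$ by $e^{i\phi}$, up to a relative error $N_\Y^{-1/2}$.

Now replace the spatial factor by its continuous piecewise linear interpolant on a fine mesh, and take $\Omega$ large enough to contain its support. All spatial jumps vanish, so $f_i=Au_i$ is the projection of $u_i+\bmu\cdot\nabla_\x u_i$ onto $\V$. It is supported in the same cells as $u_i$, and $\|f_i\|\ge\|u_i\|$. Normalise $\|f_i\|=1$. Given $\epsilon>0$, choose $R$, the angular mesh and $N_\Y$, then the spatial mesh, and then $k$. We obtain
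\[
\|Kf_i-\lambda_if_i\|=\|Su_i-\lambda_iAu_i\|\le\epsilon\qquad\text{for all }i.
\]
This estimate is unaffected by enlarging $\Omega$ or translating $u_i$ by periods of the mesh.

Choose two translates $f_i'$ and $f_i''$ of each $f_i$, all with disjoint supports in $\Omega$. Take zero inflow, zero initial guess, and the real source
\[
r_0=\sum_i\sqrt{a_i}\,(\re f_i'+\im f_i''),\qquad\|r_0\|=1.
\]
Since $K$ is real and $\|K\|\le1$, every real $Q\in\Pol_n$ satisfies
\[
\Bigl\|Q(K)r_0-\sum_i\sqrt{a_i}\bigl(\re(Q(\lambda_i)f_i')+\im(Q(\lambda_i)f_i'')\bigr)\Bigr\|\le C'\epsilon|Q|_*,
\]
where $C'$ depends only on $n$, the points and the weights. The sum has norm exactly $|Q|_*$. Hence $\|Q(K)r_0\|\ge(1-C'\epsilon)|Q|_*$, and the lemma follows for small $\epsilon$.
\end{proof}

\begin{theorem}\label{thm:sharp}
\textup{(a)} Let $0\le g\le c<1$, $c>0$ and $n\ge1$. The supremum of $\|r_n\|/\|r_0\|$ over all mono-energetic DGFEM problems satisfying \eqref{eq:mercer} lies between $\rho^n$ and $C\rho^n$.

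\textup{(b)} Let $1/2\le c<1$, $0\le g<1$, $\eta\ge0$ and $0<\varepsilon\le1/2$. Let $n_*$ be the least $n$ such that $\|r_n\|\le\varepsilon\|r_0\|$ for all DGFEM problems satisfying \eqref{eq:H} and $\|S\|\le c$. Then
\[
C^{-1}\mathcal N\log\frac1\varepsilon\le n_*\le C\mathcal N\log\frac1\varepsilon,\qquad\mathcal N=\frac1{1-c}\min\Bigl\{1,\sqrt{\frac{1-c+\eta}{1-g}}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $Q\in\Pol_n$ satisfy $|Q|\le1$ on $\Sigma_0$. The function $\bigl(\frac{1-w}{1+w}\bigr)^nQ(\lambda(w))$ is bounded and analytic in the right half-plane. By the maximum principle,
\begin{equation}\label{eq:BW}
|Q(\lambda(w))|\le\Bigl|\frac{1+w}{1-w}\Bigr|^n,\qquad\re w\ge0.
\end{equation}
Taking $w=\nu$ gives $\mathcal E_n(0)\ge\rho^n$. Part (a) follows from Lemma \ref{lem:lower} and Theorem \ref{thm:mono}.

For (b), put $\delta=1-c$. As $\|K\|\le c$, condition \eqref{eq:N} holds with tolerance $\varepsilon/2$ and $N=\lceil\delta^{-1}\log(2/\varepsilon)\rceil$. The upper bound follows from $n_*\le N$ and Theorem \ref{thm:poly}.

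For the lower bound, first apply (a) with $\min\{g,c\}$ in place of $g$. Then $\nu^2=\delta\max\{1-g,\delta\}\le1/2$ and $\log(1/\rho)\le4\nu$, so $n_*\ge(4\nu)^{-1}\log(1/\varepsilon)$. Set $\eta'=\min\{\eta,(1-g)/100\}$. If $\eta'\le\delta$, then $\mathcal N\le C/\nu$ and we are done.

Otherwise $\delta<\eta'$, so that $c-g\ge99\eta'$ and $\mathcal N\le C\delta^{-1}\sqrt{\eta'/(1-g)}$. Let $|Q|\le1$ on $\Sigma_{\eta'}$. This set contains $\Sigma_0$, and also the circle of radius $c\eta'$ about $c(1-\eta')$. Consider a point $\lambda$ on the concentric circle of radius $3c\eta'$. With $z=1/\lambda$,
\[
|1-cz|\le5\eta',\qquad|1-gz|\le2(1-g).
\]
Choose $w$ with $\re w\ge0$ and $w^2=(1-cz)(1-gz)$. The number $c-g+2g(1-cz)$ has positive real part and square $\Delta_0^2+4cgw^2$. It therefore equals $\Delta$, and $\lambda=\lambda(w)$. Since $|w|^2\le10\eta'(1-g)\le1/10$, \eqref{eq:BW} gives $\log|Q|\le Cn\sqrt{\eta'(1-g)}$ on the outer circle.

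The point $1$ lies between the two circles, at distance $c\eta'+\delta$ from their centre. Hadamard's three-circles theorem yields
\[
\log|Q(1)|\le Cn\sqrt{\eta'(1-g)}\,\log\Bigl(1+\frac\delta{c\eta'}\Bigr)\le Cn\delta\sqrt{\frac{1-g}{\eta'}}\le\frac{Cn}{\mathcal N}.
\]
Thus $\mathcal E_n(\eta')\ge e^{-Cn/\mathcal N}$, and Lemma \ref{lem:lower} completes the proof.
\end{proof}

\section{Dependence on Problem Parameters}\label{sec:param}

The experiments in \cite{HHR} show a strong dependence on the optical size of the domain and on the energy range. Theorem \ref{thm:poly} gives bounds in terms of both.

\subsection{Dependence on optical thickness}

Suppose that $\Omega\subset(0,L)^d$. In this subsection only, we assume the inverse inequality
\[
\|v\|_{L_2(\partial\kappa)}^2\le C_{\rm inv}(p+1)^2h_\kappa^{-1}\|v\|_{L_2(\kappa)}^2,\qquad v\in\Pol_{p+1}(\kappa),
\]
where $h_\kappa=\operatorname{diam}\kappa\le h$. Put $L_h=L+C_{\rm inv}(p+1)^2h$ and $\sigma_{\max}=\sup\sigma$.

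\begin{corollary}\label{cor:thick}
For a mono-energetic problem with $g<1$, and $0<\varepsilon\le1/2$, we have $\|r_n\|\le\varepsilon\|r_0\|$ whenever
\[
n\ge\frac C{\sqrt{1-g}}\min\Bigl\{\frac1{\sqrt{1-c}},\,1+\sigma_{\max}L_h\Bigr\}\log\frac1\varepsilon.
\]
The case $c=1$ is included, and Mercer's condition is not required.
\end{corollary}

\begin{proof}
We bound $A^{-1}$ using a weighted test function, as in \cite{AM}. Let $v\in\V$ be real, let $\|\cdot\|_0$ be the unweighted $L_2(\mathcal D)$-norm, and set $X=\sigma_{\max}^{1/2}\|Tv\|$. Then $a_0(v,u)\le X\|u\|_0$ for $u\in\V$.

On each angular element, choose $\varphi=L-x_i$ or $\varphi=x_i$ according to the face of the cube over which it lies, so that $0\le\varphi\le L$ and $-\bmu\cdot\nabla\varphi\ge d^{-1/2}$. Integration by parts shows that $a_0(v,\varphi v)$ equals $-\frac12\int_{\mathcal D}(\bmu\cdot\nabla\varphi)v^2$ plus the expression \eqref{eq:jump} weighted by $\varphi$. Hence $a_0(v,\varphi v)\ge\|v\|_0^2/(2\sqrt d)$.

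Let $\Pi$ be the spatial $L_2$-projection and $e=\varphi v-\Pi(\varphi v)$. On each $\kappa$, the function $e$ is orthogonal to $\bmu\cdot\nabla_\x v$, and $\|e\|_{L_2(\kappa)}\le h_\kappa\|v\|_{L_2(\kappa)}$. By \eqref{eq:jump} and the inverse inequality, $a_0(v,e)\le(2L_h\,a_0(v,v))^{1/2}\|v\|_0$. Therefore
\[
\frac{\|v\|_0^2}{2\sqrt d}\le LX\|v\|_0+(2L_hX)^{1/2}\|v\|_0^{3/2}.
\]
This gives $\|v\|_0\le CL_hX$, and so $\|v\|\le C\sigma_{\max}L_h\|Tv\|$. Since $\|Av\|^2\ge\|v\|^2+\|Tv\|^2$, we conclude that
\[
\|K\|\le c\,\bigl(1+(C\sigma_{\max}L_h)^{-2}\bigr)^{-1/2}.
\]
Thus \eqref{eq:N} holds, with tolerance $\varepsilon/2$, for some $N\le C\min\{(1-c)^{-1},(1+\sigma_{\max}L_h)^2\}\log(1/\varepsilon)$. Apply Theorem \ref{thm:poly} with $\eta=0$.
\end{proof}

\subsection{Dependence on the energy range}\label{sec:energy}

The parameter $\eta$ is small when a particle needs many collisions to cross a group.

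\begin{lemma}\label{lem:eta}
Suppose that every group has width at least $H$, and that one collision changes the energy by at most $H/W$, where $W\ge2$. Let $S^0$ be the discretisation of the elastic kernel $\theta^0$. Then $S^0$ is self-adjoint, commutes with $J$, and satisfies
\[
\|S^0\|\le1,\qquad\|S-S^0\|\le\frac{C\Lambda(r+1)^2}W,\qquad\Lambda=\sup_\x\frac{\sup_{E\in\Y}\beta(\x,E)}{\inf_{E\in\Y}\sigma(\x,E)}.
\]
\end{lemma}

\begin{proof}
For fixed $(\x,E)$, the angular kernel $\theta^0$ is symmetric and non-negative, with integral $\beta\le\sigma$ in either variable. This proves the assertions about $S^0$.

Let $s^0$ be its bilinear form. Extend $v\in\V$ by zero outside $\Y$, and define
\[
\osc v(\x,\bmu,E)=\sup_{|E'-E|\le H/W}|v(\x,\bmu,E')-v(\x,\bmu,E)|.
\]
The form $s^0$ is obtained from $s$ by replacing $v(\x,\bmu',E')$ with $v(\x,\bmu',E)$. Hence
\[
|s(u,v)-s^0(u,v)|\le\int_\Omega\sup_E\beta(\x,E)\int_\Y\|u\|_{L_2(\Sp)}\|\osc v\|_{L_2(\Sp)}\dd E\dd\x.
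\]
On each group we use the polynomial inverse inequalities \cite{Schwab}
\[
\|\partial_Ev\|_{L_2}\le Cr^2H^{-1}\|v\|_{L_2},\qquad\|v\|_{L_\infty}\le(r+1)H^{-1/2}\|v\|_{L_2}.
\]
Fix $\x$. At energies further than $H/W$ from every group endpoint, $\osc v\le\int_{E-H/W}^{E+H/W}|\partial_Ev|$. By Young's inequality and the first inverse inequality, these energies contribute at most $Cr^2W^{-1}\|u\|_{L_2(\Sp\times\Y)}\|v\|_{L_2(\Sp\times\Y)}$ to the inner integral.

The remaining energies form one interval of length at most $2H/W$ at each endpoint. There $u$ and $\osc v$ involve only the adjacent groups. By the second inverse inequality and Cauchy--Schwarz, their total contribution obeys the same bound with $(r+1)^2$ in place of $r^2$. Integration in $\x$ completes the proof.
\end{proof}

For Compton scattering, a photon of energy $E$ deflected through an angle with cosine $t$ leaves with energy $kE$. The Klein--Nishina kernel gives
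\[
k=\Bigl(1+\frac E{E_e}(1-t)\Bigr)^{-1},\qquad\theta^0=\tfrac12r_e^2\,n_e(\x)\,k^2\bigl(k+k^{-1}-1+t^2\bigr).
\]
Here $E_e$ is the electron rest energy, $r_e$ the classical electron radius, and $n_e$ the electron density. Photons scattered below $\Y$ are counted in $\beta$, as in Section \ref{sec:model}.

\begin{corollary}\label{cor:compton}
Consider Compton scattering with any $\alpha\ge0$, on groups of width at least $H$, with $E\le E_{\max}$ on $\Y$. Suppose that $W=HE_e/(2E_{\max}^2)\ge2$. If \eqref{eq:N} holds with $0<\varepsilon\le1/2$, then $\|r_n\|\le2\varepsilon\|r_0\|$ whenever
\[
n\ge C\Bigl(\sqrt{N\log(1/\varepsilon)}+\frac{(r+1)N}{\sqrt W}\Bigr).
\]
\end{corollary}

\begin{proof}
The energy loss is at most $2E_{\max}^2/E_e=H/W$. Since $H\le E_{\max}$, we have $E_{\max}\le E_e/4$, and hence $2/3\le k\le1$. The Thomson kernel $\theta_T=\frac12r_e^2n_e(1+t^2)$ then satisfies $\frac49\theta_T\le\theta^0\le\theta_T$, because $k+k^{-1}\ge2$ and $k^3+k-k^2\le1$. Thus $\Lambda\le9/4$.

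As $\theta_T$ is even in $t$, the kernels $\theta^0$ and $\theta^0-\frac49\theta_T$ act identically on odd functions. The latter is non-negative, with integral at most $\frac59\beta$. By Lemma \ref{lem:eta}, \eqref{eq:H} holds with $g=5/9$ and $\eta=C(r+1)^2/W$. Apply Theorem \ref{thm:poly}.
\end{proof}

For groups of fixed relative width, $W$ is proportional to $1/E_{\max}$. The guaranteed gain over source iteration therefore improves as the energy falls, until the square-root term dominates. This agrees qualitatively with the observations in \cite{HHR}. We have not optimised the constants, and do not claim to predict the iteration counts reported there.

\section{Implementation}\label{sec:impl}

The method \eqref{eq:gmres} is the Cholesky-weighted GMRES of \cite{HHR}, with $\sigma$ as the weight in the mass matrix. That article uses the weight
\[
\overline\alpha=\alpha+\tfrac12(\beta-\gamma),\qquad\gamma(\x,E)=\int_\Y\int_\Sp\theta(\x,\bmu'\cdot\bmu,E'\to E)\dd\bmu'\dd E',
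\]
which is assumed there to be uniformly positive. The quantity minimised is then the dual norm of the residual functional with respect to $\|\sqrt{\overline\alpha}\,\cdot\|_{L_2(\mathcal D)}$. By \cite{HHR}, it bounds the solver error in the DGFEM-energy norm.

Both variants minimise over the same affine space. Hence the \emph{a posteriori} estimator of \cite{HHR}, and with it the solver error, is at most $\sup(\sigma/\overline\alpha)^{1/2}\|r_n\|$ at step $n$. Our upper bounds thus apply to that implementation as it stands. The two variants coincide when $\sigma/\overline\alpha$ is constant.

Since \eqref{eq:monobound} bounds an operator norm, it also covers restarts. Under \eqref{eq:mercer} with $g\le c<1$, each cycle of length $\lceil C/\nu\rceil$ at least halves the residual.

\section{Conclusions}\label{sec:concl}

We have determined the worst-case convergence factor of sweep-preconditioned GMRES for mono-energetic Mercer kernels with $c<1$. For general scattering operators satisfying \eqref{eq:H} and $\|S\|\le c$, with $1/2\le c<1$, we have determined the worst-case iteration count up to absolute constants. Reciprocity yields a square-root acceleration of source iteration. Forward scattering weakens it by the factor $(1-g)^{-1/2}$, and irreversible energy transfer adds the term $N\sqrt\eta$. Theorems \ref{thm:mono} and \ref{thm:poly} use the discretisation only through \eqref{eq:block}, so they apply to any scheme with that structure.

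The lower bounds use kernels concentrated near the forward and backward directions, and a particular problem may converge faster. They do not restrict methods which employ further solves, such as diffusion synthetic acceleration. We do not know whether the factor $r+1$ in Corollary \ref{cor:compton} is optimal.

\begin{thebibliography}{99}

\bibitem{AL} M. L. Adams and E. W. Larsen, ``Fast iterative methods for discrete-ordinates particle transport calculations,'' \emph{Prog. Nucl. Energy}, vol. 40, pp. 3--159, 2002.

\bibitem{SS} Y. Saad and M. H. Schultz, ``GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems,'' \emph{SIAM J. Sci. Stat. Comput.}, vol. 7, pp. 856--869, 1986.

\bibitem{PH} B. W. Patton and J. P. Holloway, ``Application of preconditioned GMRES to the numerical solution of the neutron transport equation,'' \emph{Ann. Nucl. Energy}, vol. 29, pp. 109--136, 2002.

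\bibitem{WWM} J. S. Warsa, T. A. Wareing, and J. E. Morel, ``Krylov iterative methods and the degraded effectiveness of diffusion synthetic acceleration for multidimensional $S_N$ calculations in problems with material discontinuities,'' \emph{Nucl. Sci. Eng.}, vol. 147, pp. 218--248, 2004.

\bibitem{HHR} P. Houston, M. E. Hubbard, and T. J. Radley, ``Analysis of iterative methods for the linear Boltzmann transport equation,'' arXiv:2310.14333, 2023.

\bibitem{HHRSW} P. Houston, M. E. Hubbard, T. J. Radley, O. J. Sutton, and R. S. J. Widdowson, ``Efficient high-order space-angle-energy polytopic discontinuous Galerkin finite element methods for linear Boltzmann transport,'' arXiv:2304.09592, 2023.

\bibitem{FM} V. Faber and T. A. Manteuffel, ``A look at transport theory from the point of view of linear algebra,'' in \emph{Transport Theory, Invariant Imbedding, and Integral Equations}, Marcel Dekker, 1989.

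\bibitem{CEMP} A. Calloo, M. Evans, F. Madiot, and T. Pryer, ``Transport-matched penalties for diffusion synthetic acceleration of polytopic discontinuous Galerkin discretisations,'' arXiv:2608.28022, 2026.

\bibitem{Sch} M. Schlottbom, ``Convergence of diffusion synthetic acceleration in several space dimensions,'' arXiv:2612.40690.

\bibitem{DPS} J. D\"olz, O. Palii, and M. Schlottbom, ``On robustly convergent and efficient iterative methods for anisotropic radiative transfer,'' arXiv:2102.09038, 2021.

\bibitem{BS} R. Bardin and M. Schlottbom, ``On accelerated iterative schemes for anisotropic radiative transfer using residual minimization,'' \emph{SIAM J. Sci. Comput.}, 2025.

\bibitem{BRBS} P. Benedusi, S. Riva, L. Belluzzi, and S. Serra-Capizzano, ``Analysis of eigenvalue clustering leads to optimal scaling in numerical radiative transfer,'' arXiv:2602.21958, 2026.

\bibitem{Tre} C. Tretter, \emph{Spectral Theory of Block Operator Matrices and Applications}. Imperial College Press, 2008.

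\bibitem{BSi} M. Benzi and V. Simoncini, ``On the eigenvalues of a class of saddle point matrices,'' \emph{Numer. Math.}, vol. 103, pp. 173--196, 2006.

\bibitem{Bec} B. Beckermann, ``Image num\'erique, GMRES et polyn\^omes de Faber,'' \emph{C. R. Math. Acad. Sci. Paris}, vol. 340, pp. 855--860, 2005.

\bibitem{NR} D. J. Newman and T. J. Rivlin, ``Approximation of monomials by lower degree polynomials,'' \emph{Aequationes Math.}, vol. 14, pp. 451--455, 1976.

\bibitem{CMP} P. Cowal, N. F. Marshall, and S. Pollock, ``Random walks, Faber polynomials and accelerated power methods,'' arXiv:2510.24608, 2025.

\bibitem{LT} R. J. LeVeque and L. N. Trefethen, ``On the resolvent condition in the Kreiss matrix theorem,'' \emph{BIT}, vol. 24, pp. 584--591, 1984.

\bibitem{Dur} P. L. Duren, \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.

\bibitem{GG} A. Greenbaum and L. Gurvits, ``Max-min properties of matrix factor norms,'' \emph{SIAM J. Sci. Comput.}, vol. 15, pp. 348--358, 1994.

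\bibitem{RS} T. J. Rivlin and H. S. Shapiro, ``A unified approach to certain problems of approximation and minimization,'' \emph{J. Soc. Indust. Appl. Math.}, vol. 9, pp. 670--699, 1961.

\bibitem{AM} B. Ayuso and L. D. Marini, ``Discontinuous Galerkin methods for advection-diffusion-reaction problems,'' \emph{SIAM J. Numer. Anal.}, vol. 47, pp. 1391--1420, 2009.

\bibitem{Schwab} C. Schwab, \emph{$p$- and $hp$-Finite Element Methods}. Oxford University Press, 1998.

\end{thebibliography}

\end{document}
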